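# Sublinear TreeSHAP: Exact SHAP Values with Fewer Operations per Sample than Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-dependent SHAP values are often needed for a very large number of samples. For a tree ensemble with $K$ leaves in total, depth $D$ and $n$ features, Fast TreeSHAP v2 spends $O(KD)$ operations per sample after building tables of size $O(K2^D)$. Later algorithms reach the same cost without tables, but still visit every leaf for every sample. We show that this is unnecessary. On balanced ensembles, with arbitrary real thresholds, covers and repeated features, a deterministic algorithm computes all exact SHAP values of $M\ge K^{\varepsilon}$ samples in
$$O\big(n+K^{1-\Omega(1/\log c)}\log^{O(1)}K\big)$$
operations per sample, where $c=\max\{2,n/\log K\}$. It uses linear memory. The saving is polynomial for $n=O(\log K)$, and it exceeds every power of $\log K$ for up to $K^{o(1/\log\log K)}$ features. Under the Orthogonal Vectors Hypothesis, no fixed polynomial saving is possible beyond $O(\log K)$ features. For trees of any shape, we also give the optimal $O(K+n)$ scoring time with tables of size $O(K2^{(1+\varepsilon)D})$.

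## 1 Introduction

Random forests and boosted trees are commonly explained with SHAP values [1], which divide a prediction among the input features. Consider $T$ trees, each with at most $L$ leaves and depth at most $D$. TreeSHAP [2] explains $M$ samples in $O(MTLD^2)$ time. Yang [3] pointed out that $M$ can reach tens of millions, and moved part of the work into a precomputation. The resulting algorithm, Fast TreeSHAP v2, takes $O(TL2^DD+MTLD)$ time, or $O(TL^2D+MTLD)$ when $2^D=O(L)$.

The precomputation can be removed [4, 5], and $O(MTLD)$ is the best published general bound that we know for exact values. Any algorithm that traverses the model once per sample needs $\Omega(MK)$ time, where $K\le TL$ is the total number of leaves. Better dependence on the depth cannot get past this product.

Our main result (Theorem 4) goes below it. For balanced ensembles and $M\ge K^\varepsilon$, all exact SHAP values can be computed in
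$$O\Big(M\big(n+K^{1-\kappa/\log c}\log^{O(1)}K\big)\Big),\qquad c=\max\{2,n/\log K\},$$
operations, including all preparation. Here $\kappa>0$ depends only on $\varepsilon$ and the balance. The number of features may be far larger than the depth. With $n=2^{\sqrt{\log K}}$ features, for example, the cost per sample is $K/2^{\Omega(\sqrt{\log K})}$.

The algorithm uses the fact that almost all nodes of a balanced tree lie near the bottom. Once the path above it is divided out, a bottom subtree of height $h$ is a sum of functions of at most $h$ features each. Over a batch of samples, these functions form a matrix that is low-rank plus sparse. Two rectangular matrix products then handle many bottom subtrees at once, and each sample traverses only the nodes above them.

We add two complements. Theorem 5 removes the factor $D$ from the scoring time of Fast TreeSHAP v2 for every tree shape. Theorem 6 shows, conditionally, that the saving in the exponent must tend to zero as $c$ grows.

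## 2 Related Work

Karczmarz et al. [4] and Yu et al. [5] obtained $O(KD+n)$ time per sample without tables. Recent algorithms [6, 7, 8] apply quadrature to Owen's integral formula [9], spending $O(K)$ operations per quadrature node. Their exactness guarantee requires about $D/2$ nodes, and Guha [10] shows that a fixed smaller rule can give the wrong sign. We take the integral formula and the telescoping treatment of repeated features from this line of work.

Woodelf [11] and Woodelf-HD [12] develop the table approach of [3]. Their scoring time is $O(KD)$, which [12] also records as the theoretical state of the art. Sublinear scoring is known for oblivious trees, where an explanation depends on only $D$ comparisons per tree [13, 14]. In our setting every node may have its own split.

Our other tools come from fine-grained complexity. Combining a matrix product with brute force on a sparse remainder goes back to Matoušek [15]; see also Williams [16]. Abboud, Williams and Yu [17] and Chan and Williams [18] used low-degree polynomials and Coppersmith's rectangular matrix multiplication [19] to save $1/O(\log c)$ in the exponent for Orthogonal Vectors. Chan [20] obtained the same saving for offline orthogonal range searching through range trees, and our Lemma 2 is a truncated range tree in that spirit. The new step here is an exact representation of SHAP values to which these tools apply (Theorem 2). Theorem 5 combines the tables of [3] with the classical Four Russians idea of tabulating small groups.

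## 3 Background

Logarithms are in base 2. As in [3], we count arithmetic operations and comparisons at unit cost. We use no floor function on reals, and Proposition 1 covers bit complexity.

### 3.1 SHAP Values

Let $N=\{1,\dots,n\}$ be the feature set, and let $f_S(x)$ be the model output when only the features in $S$ are revealed. The SHAP value of feature $i$ is
$$\phi_i(x)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(f_{S\cup\{i\}}(x)-f_S(x)\big).\tag{1}$$

### 3.2 SHAP Values for Trees

The model is a sum of binary trees. Each internal node tests a condition $x_i\le t$, and each leaf $\ell$ has a value $v_\ell$. Every node has a positive cover, which at an internal node is the sum of its children's covers. The covering ratio of an edge is the child's cover divided by the parent's. Trees with one leaf have zero SHAP values and are discarded.

For a node $a$ and a feature $i$, consider the edges on the path from the root to $a$ that test $i$. Let $I_{ai}$ be the intersection of their half-lines, and let $z_{ai}$ be the product of their covering ratios. If there are no such edges, then $I_{ai}=\mathbb R$ and $z_{ai}=1$. With $o_{ai}=\mathbf 1\{x_i\in I_{ai}\}$, the path-dependent value function of [2, 3] is
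$$f_S(x)=\sum_\ell v_\ell\prod_{i\in S}o_{\ell i}\prod_{i\notin S}z_{\ell i}.\tag{2}$$

The *height* of a node is its largest distance to a leaf below it.

**Definition.** Let $A\ge1$ and $0<\beta\le1$. An ensemble with $K$ leaves is *$(A,\beta)$-balanced* if, for every $k$, it has at most $AK2^{-\beta k}$ nodes of height $k$.

Nodes of equal height have disjoint subtrees. Ensembles of the following trees are therefore balanced.

- Trees of depth $d$ with at least $2^d/A$ leaves, since such a tree has at most $2^{d-k}$ nodes of height $k$. This is the balanced case of [3].
- Trees in which the heights of siblings differ by at most one, since a node of height $k$ then has at least $(3/2)^k$ leaves below it.
- Trees whose covering ratios are at least a constant $\alpha>0$ and whose leaf covers differ by a factor of at most $A$. A node of height $k$ then has at least $(1-\alpha)^{-k}/A$ leaves below it.

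### 3.3 TreeSHAP by Quadrature

For $0<p<1$, define
$$q_{ai}=p\,o_{ai}+(1-p)z_{ai}>0,\qquad Q_a=\prod_{i\in N}q_{ai},\qquad g_{ai}=\frac{o_{ai}-z_{ai}}{q_{ai}}.$$
At a root, $Q_a=1$ and $g_{ai}=0$. Along an edge that tests $i$, the values $q_{aj}$ and $g_{aj}$ with $j\ne i$ do not change.

Let $p_s=s/(D+1)$ for $s=1,\dots,D$, and let $w_s$ be the integral over $[0,1]$ of the Lagrange basis polynomial of $p_s$. The following formula is known [6–9].

**Theorem 1.** *For every sample and every feature,*
$$\phi_i=\int_0^1\sum_\ell v_\ell\,(o_{\ell i}-z_{\ell i})\prod_{j\ne i}q_{\ell j}\,dp=\sum_{s=1}^Dw_s\sum_\ell v_\ell Q_\ell\, g_{\ell i}\Big|_{p=p_s}.\tag{3}$$

A short proof is in Appendix A.1.

## 4 Sublinear TreeSHAP

Fix an integer $h\ge0$. A *fringe root* is a node of height at most $h$ that has either no parent or a parent of height greater than $h$. Each leaf $\ell$ lies in the subtree of exactly one fringe root $u$, and we write $\ell\in u$. Let $J_\ell$ be the set of features tested on the path from $u$ to $\ell$, so that $|J_\ell|\le h$. Define
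$$H_{u0}=\sum_{\ell\in u}v_\ell\prod_{j\in J_\ell}\frac{q_{\ell j}}{q_{uj}},\qquad
H_{ui}=\sum_{\ell\in u:\ i\in J_\ell}v_\ell\,(g_{\ell i}-g_{ui})\prod_{j\in J_\ell}\frac{q_{\ell j}}{q_{uj}}\quad(i\in N).\tag{4}$$

An *orthant of order $k$* is a set $\{x:x_{i_1}\le t_1,\dots,x_{i_k}\le t_k\}$ with $i_1<\dots<i_k$. Order zero means the whole space.

**Theorem 2.** *With $u$ ranging over the fringe roots,*
$$\phi_i=\sum_{s=1}^Dw_s\Big(\sum_uQ_uH_{u0}\,g_{ui}+\sum_uQ_uH_{ui}\Big)\Big|_{p=p_s}.\tag{5}$$
*For fixed $p$, each summand in (4) is a linear combination of at most $5^h$ indicators of orthants of order at most $h$. Neither the orthants nor their coefficients depend on $x$.*

The proof is in Appendix A.2. The order is at most $h$ however long the path above $u$ is, and even if that path shares features with the subtree.

### 4.1 Batch Algorithm

We need two lemmas, proved in Appendix A.3. Write $n_h=\sum_{k\le h}\binom nk$.

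**Lemma 1.** *Let $R\le B^{1/6}$, and let $E,\Gamma,\mathbf Q$ be matrices of sizes $B\times R$, $R\times B$ and $B\times B$. Both $E\Gamma$ and $\mathbf Q\Gamma^{\top}$ can be computed in $B^2\log^{O(1)}B$ operations.*

**Lemma 2.** *Let $h\ge1$, and let $B\ge2^{10h}$ be a power of two. Given $B$ samples, one can build a list of $R\le4^{10h+1}n_h$ subsets of them, called cells, in $O(R(n+B\log B))$ time, with the following property. The samples in any orthant of order at most $h$ form a disjoint union of at most $2^{10h+1}$ cells and a remainder of at most $37^{-h}B$ samples. This decomposition can be found in $O(2^{10h}+h\,37^{-h}B)$ time.*

Now let $h\ge1$. We group the fringe roots into *pieces*. A fringe root that has a parent is a piece by itself. The other fringe roots belong to entire trees of height at most $h$. We pack these trees greedily into pieces with between $2^h$ and $2^{h+1}$ leaves, except that the last piece may be smaller.

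All fringe roots in a piece $\pi$ have the same $Q_u$ and $g_{ui}$, which we call $Q_\pi$ and $g_{\pi i}$. With $H_{\pi i}=\sum_{u\in\pi}H_{ui}$, equation (5) holds with pieces in place of fringe roots.

List the pieces tree by tree and from left to right, with the packed pieces last. Cut this list into *blocks* of $B$ pieces, padding with empty pieces. Cut the samples into *batches* of $B$, padding with copies. The *skeleton* of a block consists of its fringe roots that have a parent, together with their ancestors.

**Algorithm 1.** Set all outputs to zero. For every batch $x^1,\dots,x^B$, every block, and every $p=p_s$, do the following.

1. Build the cells of Lemma 2 and their membership matrix $E\in\{0,1\}^{B\times R}$.
2. For each sample $m$, descend the skeleton, using $Q_{a'}=Q_a\,q_{a'i}/q_{ai}$ on each edge $a\to a'$ that tests $i$. Store $\mathbf Q[m,\pi]=Q_\pi(x^m)$, which is $1$ for packed or empty pieces.
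3. Create zero matrices $\Gamma_0,\dots,\Gamma_n$ of size $R\times B$ and an empty list $\mathcal R$. Expand the summands of all $H_{\pi i}$, $0\le i\le n$, by Theorem 2. Decompose the orthant of each resulting term $\gamma\mathbf 1_O$ by Lemma 2. Add $\gamma$ to $\Gamma_i[X,\pi]$ for each cell $X$ in the decomposition. Append $(m,\pi,i,\gamma)$ to $\mathcal R$ for each $m$ in the remainder.
4. Compute $\mathbf H=E\Gamma_0$. For each record $(m,\pi,0,\gamma)$ in $\mathcal R$, add $\gamma$ to $\mathbf H[m,\pi]$.
5. For each sample $m$, ascend the skeleton to compute $V_a=\sum_\pi\mathbf Q[m,\pi]\mathbf H[m,\pi]$, summed over the block's pieces at or below $a$. For each skeleton edge $a\to a'$ that tests $i$, add $w_s(g_{a'i}-g_{ai})V_{a'}$ to $\phi_i(x^m)$.
6. Compute all $Y_i=\mathbf Q\Gamma_i^\top$, $i\in N$, in one product by stacking $\Gamma_1,\dots,\Gamma_n$. Add $w_s\sum_XE[m,X]Y_i[m,X]$ to $\phi_i(x^m)$. For each record $(m,\pi,i,\gamma)$ with $i\ne0$, add $w_s\gamma\,\mathbf Q[m,\pi]$ to $\phi_i(x^m)$.

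Step 5 evaluates the first sum in (5). Step 6 evaluates the second without forming the individual values $H_{\pi i}(x^m)$.

#### 4.1.1 Complexity Analysis

The cost is governed by
$$W_h=\#\{\text{nodes of height greater than }h\}+K/2^h.$$

**Theorem 3.** *Consider any ensemble. Let $h\ge1$, and let $B$ be a power of two with*
$$B\ge\max\big\{D,\ (2^{11h}n_h)^{12}\big\}.\tag{6}$$
*Algorithm 1 computes all exact SHAP values of $M$ samples in*
$$O\big(D\,(M+B)(W_h+B)\log^{O(1)}B\big)$$
*operations. Apart from the samples and the output, it uses $O(K+B^2\log^{O(1)}B)$ memory.*

In a balanced ensemble $W_h$ decays exponentially in $h$. Taking $h$ about as large as (6) permits gives the main result.

**Theorem 4 (main theorem).** *Fix $A\ge1$ and $\beta,\varepsilon\in(0,1]$, and put $\kappa=\beta\varepsilon/(1200\log(8/\varepsilon))$. Consider an $(A,\beta)$-balanced ensemble with $K$ leaves and $n$ features, and let $c=\max\{2,n/\log K\}$. All exact SHAP values of any $M\ge K^\varepsilon$ samples can be computed deterministically in*
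$$O\Big(M\big(n+K^{1-\kappa/\log c}\log^{O(1)}K\big)\Big)$$
*operations, with $O(K+n)$ memory apart from the samples and the output.*

The saving does not depend on unit-cost arithmetic with very long numbers.

**Proposition 1.** *Suppose that all inputs are rationals with numerators and denominators of at most $\lambda$ bits. On a word RAM, the values in Theorem 4 can be computed to additive error $2^{-\lambda}$, with the running time multiplied by $(\lambda+\log K)^{O(1)}$.*

These three statements are proved in Appendices A.4–A.6.

### 4.2 Table Algorithm

Samples may also arrive one at a time, and trees may be unbalanced. Fast TreeSHAP v2 keeps one table per leaf and spends $O(D)$ operations on each table. We instead divide each tree into connected clusters of $\Theta(\varepsilon D)$ nodes and keep one table per cluster. A table is indexed by the outcomes of the tests inside the cluster and on the path above it. Its entries hold the combined contributions of the cluster's leaves, so these leaves share the $O(D)$ cost.

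#### 4.2.1 Complexity Analysis

**Theorem 5.** *Fix $\varepsilon\in(0,1]$. Any ensemble can be preprocessed in $O(K2^{(1+\varepsilon)D})$ time and memory so that all exact SHAP values of a new sample take $O(K+n)$ operations.*

The proof is in Appendix A.7. When $n$ is unrestricted, this scoring time is optimal in the worst case. A tree with a different feature at every internal node and generic leaf values has $K-1$ nonzero SHAP values.

### 4.3 Summary

Table 1 compares the algorithms. It omits the $O(Mn)$ time for writing the output.

**Table 1: Total time for the exact SHAP values of $M$ samples.**

| Algorithm | Time | Conditions |
|---|---|---|
| TreeSHAP [2] | $O(MKD^2)$ | none |
| Fast TreeSHAP v2 [3] | $O(K2^DD+MKD)$ | none |
| Algorithms of [4–8] | $O(MKD)$ | none |
| Theorem 5 | $O(K2^{(1+\varepsilon)D}+MK)$ | none |
| **Theorem 4** | $MK^{1-\kappa/\log c}\log^{O(1)}K$ | balanced, $M\ge K^\varepsilon$ |

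## 5 Evaluation

Our evaluation is analytical, and we report no experiments. The constants in (6) and in Coppersmith's algorithm are very large, so Theorem 4 is an asymptotic result and does not promise a speedup at current model sizes.

Table 2 shows how the gain varies with the number of features. On balanced ensembles, the bound of [3–8] is $O(K\log K)$ per sample in every row.

**Table 2: Operations per sample in Theorem 4.**

| Number of features | Operations |
|---|---|
| $O(\log K)$ | $K^{1-\Omega(1)}$ |
| $\log^{O(1)}K$ | $K^{1-\Omega(1/\log\log K)}$ |
| $2^{O(\sqrt{\log K})}$ | $K/2^{\Omega(\sqrt{\log K})}$ |
| $K^{o(1/\log\log K)}$ | $K/\log^{\omega(1)}K$ |

The polynomial saving in the first row is unlikely to extend to the others. In the Orthogonal Vectors problem we are given two lists of $\mu$ vectors in $\{0,1\}^d$, and must decide whether a vector in the first list is orthogonal to one in the second. The Orthogonal Vectors Hypothesis (OVH) states that for every $\eta>0$ there is a $c_0$ such that the problem with $d\le c_0\log\mu$ has no $O(\mu^{2-\eta})$-time algorithm. It follows from the Strong Exponential Time Hypothesis [21].

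**Theorem 6.** *Assume OVH. For all $\delta\in(0,1)$ and $C\ge1$, there is a constant $c$ such that no word-RAM algorithm solves the following task in $O(K^C+MK^{1-\delta})$ time. The input consists of $M$ samples and one complete binary tree with $K$ leaves, at most $c\log K$ binary features, all covering ratios $1/2$, and leaf values in $\{-1,0,1\}$. The output is the SHAP value of one designated feature for every sample, to additive error $K^{-3}$.*

The proof is in Appendix A.8. Together with Theorem 4 and Proposition 1, this locates the threshold for balanced ensembles. A polynomial saving exists for every fixed $c$. Under OVH no single polynomial saving works for all $c$, even after arbitrary polynomial preprocessing.

## 6 Conclusion

On balanced ensembles with up to $K^{o(1/\log\log K)}$ features, the exact SHAP values of a batch cost far fewer operations per sample than the model has leaves, and need only linear memory. On arbitrary ensembles, tables somewhat larger than those of Fast TreeSHAP v2 give linear scoring time.

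We leave open whether the rate $1/\log c$ is optimal. We also leave open the case of ensembles made of long, thin paths, where $W_h$ remains comparable to $K$ and Theorem 3 gives no gain.

## References

[1] S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS 2017.

[2] S. Lundberg et al. Explainable AI for trees: From local explanations to global understanding. arXiv:1905.04610.

[3] J. Yang. Fast TreeSHAP: Accelerating SHAP value computation for trees. arXiv:2109.09847.

[4] A. Karczmarz et al. Improved feature importance computations for tree models: Shapley vs. Banzhaf. arXiv:2108.04126.

[5] P. Yu, C. Xu, A. Bifet, J. Read. Linear TreeShap. NeurIPS 2022.

[6] W. Li, Y. Yu, B. K. H. Low. TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. ICLR 2026.

[7] R. Wettenstein, R. Mitchell, P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.

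[8] M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

[9] G. Owen. Multilinear extensions of games. Management Science 18, 1972.

[10] S. Guha. Who explains the explanations? Correctness, memory, shape and streams. arXiv:2612.15941.

[11] A. Nadel, R. Wettenstein. From decision trees to Boolean logic: A fast and unified SHAP algorithm. arXiv:2511.09376.

[12] R. Wettenstein, A. Nadel, U. Boker. WOODELF-HD: Efficient background SHAP for high-depth decision trees. arXiv:2604.10569.

[13] K. Filom, A. Miroshnikov, K. Kotsiopoulos, A. Ravi Kannan. On marginal feature attributions of tree-based models. arXiv:2302.08434.

[14] Z. Jiang, M. Zhang, D. Zhang. qshap: Fast Shapley decomposition of $R^2$ for gradient-boosted trees. arXiv:2608.24104.

[15] J. Matoušek. Computing dominances in $E^n$. Information Processing Letters 38, 1991.

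[16] R. Williams. New algorithms and lower bounds for circuits with linear threshold gates. STOC 2014; arXiv:1401.2444.

[17] A. Abboud, R. Williams, H. Yu. More applications of the polynomial method to algorithm design. SODA 2015.

[18] T. M. Chan, R. Williams. Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov–Smolensky. SODA 2016.

[19] D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM Journal on Computing 11, 1982.

[20] T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. SoCG 2017.

[21] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 348, 2005.

[22] W. Baur, V. Strassen. The complexity of partial derivatives. Theoretical Computer Science 22, 1983.

## A Appendix

### A.1 Proof of Theorem 1

The weight of $S$ in (1) equals $\int_0^1p^{|S|}(1-p)^{n-1-|S|}\,dp$. Substitute (2) into (1). For each leaf, the sum over $S$ factors as
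$$v_\ell\,(o_{\ell i}-z_{\ell i})\prod_{j\ne i}\big(p\,o_{\ell j}+(1-p)z_{\ell j}\big).$$
This proves the first equality.

The expression is zero unless $i$ is tested on the path to $\ell$, and every untested feature $j$ contributes the factor $1$. It is therefore a polynomial in $p$ of degree at most $D-1$, which the rule $(p_s,w_s)$ integrates exactly. For $0<p<1$ it equals $v_\ell Q_\ell g_{\ell i}$. ∎

### A.2 Proof of Theorem 2

Let $\ell\in u$. For $j\notin J_\ell$ we have $q_{\ell j}=q_{uj}$ and $g_{\ell j}=g_{uj}$. In particular, $Q_\ell=Q_u\prod_{j\in J_\ell}q_{\ell j}/q_{uj}$. Writing $g_{\ell i}=g_{ui}+(g_{\ell i}-g_{ui})$ gives
$$\sum_{\ell\in u}v_\ell Q_\ell\, g_{\ell i}=Q_uH_{u0}\,g_{ui}+Q_uH_{ui}.$$
Summing over $u$ in (3) proves (5).

Each summand in (4) has the form $v_\ell\prod_{j\in J_\ell}\psi_j$. Here $\psi_j=q_{\ell j}/q_{uj}$, except that in $H_{ui}$ the factor $\psi_i$ also includes $g_{\ell i}-g_{ui}$. For fixed $p$, the factor $\psi_j$ depends on $x$ only through the pair $(o_{uj},o_{\ell j})$. Since $I_{\ell j}\subseteq I_{uj}$, this pair is $(0,0)$, $(1,0)$ or $(1,1)$. Hence
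$$\psi_j=\psi_j(0,0)+\big(\psi_j(1,0)-\psi_j(0,0)\big)o_{uj}+\big(\psi_j(1,1)-\psi_j(1,0)\big)o_{\ell j}.$$

Each of the two intervals is either empty or of the form $(t,t']$. In the second case its indicator is $\mathbf 1\{x_j\le t'\}-\mathbf 1\{x_j\le t\}$, where an infinite endpoint gives a constant. So $\psi_j$ is a combination of the constant $1$ and at most four half-line indicators. Multiplying out at most $h$ such factors, which involve distinct features, gives at most $5^h$ orthants of order at most $h$. ∎

### A.3 Proofs of Lemmas 1 and 2

**Lemma 1.** We use two published results.

- *Coppersmith* [19], with a full operation count in [16, Lemma 2.3 and Appendix A]. For $R\le B^{0.172}$, the product of a $B\times R$ matrix and an $R\times B$ matrix is computed by an explicit arithmetic circuit in $B^2\log^{O(1)}B$ operations. We use this over the reals and, in Appendix A.6, over a prime field of size $O(B)$.
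- *Baur and Strassen* [22]. An arithmetic circuit for a polynomial can be converted, with constant-factor overhead, into a circuit for all its first partial derivatives.

The first result computes $E\Gamma$. With $O(B^2)$ further gates we obtain a circuit for $\sum_{m,\pi}\mathbf Q[m,\pi]\,(E\Gamma)[m,\pi]$. Its derivative with respect to $E[m,X]$ is $(\mathbf Q\Gamma^\top)[m,X]$, so the second result computes $\mathbf Q\Gamma^\top$. ∎

**Lemma 2.** To *halve* a set $X$ of samples by feature $i$, sort it by $x_i$, breaking ties by sample index, and split it into equal lower and upper halves $X^-$ and $X^+$.

A cell of level $k\le10h$ is obtained from the whole batch by $k$ successive halvings, keeping one half each time. We require the sequence of features to be nondecreasing and to contain at most $h$ distinct features. A cell of level $k$ has $B/2^k$ samples.

There are at most $n_h$ choices for the set of features, at most $2^k$ choices for the positions at which the feature changes, and $2^k$ choices of halves. Hence
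$$R\le n_h\sum_{k\le10h}4^k\le4^{10h+1}n_h.$$
We store the cells in a trie. For each halving we also store the largest value of the splitting feature in the lower half. This costs $O(n+B\log B)$ per cell.

Consider an orthant with constraints $x_{i_j}\le t_j$ for $j=1,\dots,k$, where $k\le h$ and $i_1<\dots<i_k$. Run the following procedure $\mathrm{CUT}(X,j)$, starting from the whole batch and $j=1$.

- If $j=k+1$, report the cell $X$.
- Otherwise, if $X$ has level $10h$, scan $X$ and put its samples that lie in the orthant into the remainder.
- Otherwise, halve $X$ by $i_j$. If every sample of $X^-$ satisfies constraint $j$, call $\mathrm{CUT}(X^-,j+1)$ and $\mathrm{CUT}(X^+,j)$. If not, call only $\mathrm{CUT}(X^-,j)$.

The procedure uses the features in nondecreasing order, so every set it visits is a stored cell. In every call, all samples of $X$ satisfy the first $j-1$ constraints. The half $X^+$ is dropped only when some sample of $X^-$ violates constraint $j$, in which case all samples of $X^+$ violate it. The reported cells and the remainder therefore partition the samples in the orthant.

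The recursion has depth at most $10h$, so there are fewer than $2^{10h+1}$ calls. Each takes constant time apart from scanning.

Every call has at most one child that increases $j$ and at most one that keeps $j$. A scanning call is thus identified by a binary string of length $10h$ with fewer than $h$ ones. The number of scanned samples is at most
$$\frac{B}{2^{10h}}\sum_{k'\le h}\binom{10h}{k'}\le B\Big(\frac{10e}{1024}\Big)^h\le37^{-h}B,$$
and each is tested in $O(h)$ time. ∎

### A.4 Proof of Theorem 3

**Correctness.** Fix a batch, a block and $p=p_s$. By Theorem 2 and Lemma 2, after Step 3 we have, for $0\le i\le n$,
$$H_{\pi i}(x^m)=(E\Gamma_i)[m,\pi]+\sum_{(m,\pi,i,\gamma)\in\mathcal R}\gamma,\tag{7}$$
where records are counted with multiplicity. Thus Step 4 gives $\mathbf H[m,\pi]=H_{\pi0}(x^m)$.

The value $g_{\pi i}$ is the sum of $g_{a'i}-g_{ai}$ over the edges $a\to a'$ above $\pi$ that test $i$. For a packed piece this sum is empty. Exchanging the order of summation shows that Step 5 adds $w_s\sum_\pi Q_\pi H_{\pi0}\,g_{\pi i}$ to $\phi_i(x^m)$.

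Multiplying (7) by $\mathbf Q[m,\pi]$ and summing over $\pi$ shows that Step 6 adds $w_s\sum_\pi Q_\pi H_{\pi i}$. Summing over all blocks and all $s$ gives (5).

**Preparation.** At each edge $a\to a'$ that tests $i$, store $I_{ai},z_{ai},I_{a'i},z_{a'i}$. A depth-first traversal does this in $O(K+n)$ time, using an array indexed by features that is restored on backtracking. The same traversal finds the heights and the pieces. The weights $w_s$ take $O(D^3)$ time and $O(D^2)$ memory.

**One iteration.** By (6), $h\ge1$ and $n\le n_h$,
$$nR\le2^{20h+2}n_h^2\le(2^{11h}n_h)^2\le B^{1/6}.$$
Step 1 and the creation of the matrices $\Gamma_i$ therefore cost $O(B^2)$. Lemma 1 applies to the products in Steps 4 and 6, with dimensions $R$ and $nR$ respectively.

A skeleton has at most $B$ fringe roots. At most $B$ of its other nodes have all their fringe descendants in the block, because these nodes are the internal nodes of a binary forest with at most $B$ leaves. Every remaining node is an ancestor of the skeleton's first or last fringe root, because the block is consecutive. The skeleton thus has at most $2B+2D\le4B$ nodes, and Steps 2 and 5 cost $O(B^2)$.

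A block has at most $2^{h+1}B$ leaves, and each leaf occurs in at most $h+1$ sums in (4). Step 3 therefore handles at most $2(h+1)10^hB$ weighted orthants. Each can be generated in $O(h^2)$ time from the data stored on the at most $h$ edges between its fringe root and its leaf. By Lemma 2, the cost of Step 3 is
$$O\Big((h+1)10^hB\,\big(2^{10h}+h\,37^{-h}B\big)\Big)=O(B^2).$$
Here we used that $(h+1)10^h2^{10h}\le2^{15h}\le B$ and that $h(h+1)(10/37)^h$ is bounded. In particular, $|\mathcal R|=O(B^2)$.

The rest of Steps 4 and 6 costs $O(|\mathcal R|+BnR)=O(B^2)$. One iteration therefore needs $B^2\log^{O(1)}B$ time and memory.

**Total.** A tree with $k\ge1$ nodes of height greater than $h$ has $k+1\le2k$ fringe roots. There are at most $K/2^h+1$ packed pieces, so there are at most $2W_h+1$ pieces in all. The number of iterations is at most
$$D\,\lceil M/B\rceil\,\lceil(2W_h+1)/B\rceil,$$
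which gives the stated time. The preparation and the $O(Mn)$ initialization fit within it, because $K\le2^hW_h\le BW_h$ and $n,D\le B$. The iterations reuse the same memory. ∎

### A.5 Proof of Theorem 4

We may assume that $K$ exceeds a constant depending on $A,\beta,\varepsilon$. Some root has height $D$, so balance gives $1\le AK2^{-\beta D}$, and hence $D=O(\log K)$.

Let $B=2^b$ be the largest power of two that is at most $K^{\varepsilon/3}$. Then $D\le B\le M$ and $b\ge(\varepsilon/4)\log K$. Put
$$c'=\max\{2,n/b\},\qquad h^*=\frac{b}{300\log c'},\qquad h=\lfloor h^*\rfloor.$$
Since $c'\le4c/\varepsilon$ and $\log c\ge1$, we have $\log c'\le\log(8/\varepsilon)\log c$. It follows that
$$2^{\beta h^*}\ge K^{\kappa/\log c}.\tag{8}$$

**Case $h=0$.** By (8), $K^{\kappa/\log c}<2$, so the known $O(KD+n)$ bound per sample suffices. Explicitly, the fringe roots are the leaves, with $H_{\ell0}=v_\ell$ and $H_{\ell i}=0$ for $i\in N$. Steps 2 and 5, run on the whole ensemble for one sample at a time, evaluate (5) within this bound and in $O(K+n)$ memory.

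**Case $h\ge1$.** We first check (6). Let $\rho=h^*/(c'b)\le1$. Since $n\le c'b$,
$$\rho^{h^*}n_h\le\sum_{k\le h}\binom nk\rho^k\le(1+\rho)^n\le e^{h^*}.$$
Therefore
$$\log n_h\le h^*\log(300e\,c'\log c')\le h^*(10+2\log c')\le12h^*\log c'.$$
This gives $12(11h+\log n_h)\le276\,h^*\log c'\le b$, which proves (6).

By balance and (8),
$$W_h\le K2^{-h}+AK\sum_{k>h}2^{-\beta k}=O(K2^{-\beta h})=O(K^{1-\kappa/\log c}).$$
Also $B\le M$ and $B\le K^{1/3}\le K^{1-\kappa/\log c}$. Theorem 3 now gives the time bound. The memory bound follows from $B^2\log^{O(1)}B=O(K)$. ∎

### A.6 Proof of Proposition 1

Here $D$, $h$ and $\log B$ are all $O(\log K)$. All comparisons involve only input numbers and are done exactly.

Call the following numbers *elementary*: the weights $w_s$, the edge ratios $q_{a'i}/q_{ai}$, the edge differences $g_{a'i}-g_{ai}$, and the orthant coefficients $\gamma$ (the leaf values when $h=0$). Each is a rational that can be computed exactly in $(\lambda+\log K)^{O(1)}$ time. Their absolute values are therefore bounded by some $U\ge1$ with $\log U=(\lambda+\log K)^{O(1)}$.

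By (5) and the telescoping in Step 5, each output is a sum of at most $D(D+1)5^hK$ products, each of at most $D+3$ elementary numbers. Round every elementary number to a multiple of $2^{-P}$. Each product changes by at most $(D+3)(U+1)^{D+2}2^{-P}$. Some $P=(\lambda+\log K)^{O(1)}$ therefore makes the total error at most $2^{-\lambda}$.

Perform the remaining work exactly on the rounded numbers. Outside the two matrix multiplication routines, all values are dyadic rationals with $(\lambda+\log K)^{O(1)}$ bits.

For a matrix product, clear the common power-of-two denominator, and split the entries by sign and binary digit. This leaves $(\lambda+\log K)^{O(1)}$ products of $0/1$ matrices. Their results have entries at most $B$, so Lemma 1 modulo a prime in $(B,2B]$ computes them exactly. ∎

### A.7 Proof of Theorem 5

Let $\sigma=\lceil\varepsilon D/4\rceil$, and process each tree from the bottom up. Merge each node with the unfinished clusters of its children. Finish the resulting cluster if it has at least $\sigma$ nodes or contains the root. Every cluster is connected and has fewer than $2\sigma$ nodes. Every cluster that does not contain a root has at least $\sigma$ nodes.

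For a cluster $G$, let $Z_G$ consist of the internal tree nodes in $G$ and the proper ancestors of its top node. Then $|Z_G|\le D+2\sigma$, and $Z_G$ contains every proper ancestor of every leaf in $G$. By (3), the total contribution of these leaves depends on $x$ only through the outcomes of the tests in $Z_G$. It is zero for all features not tested in $Z_G$.

For each of the $2^{|Z_G|}$ outcome patterns, compute the at most $|Z_G|$ contributions from (3) in $D^{O(1)}$ time. Here $o_{\ell j}$ is the product of the branch indicators on the edges above $\ell$ that test $j$. Store the results in a binary trie. There are at most $2K$ clusters, so the total time and memory are
$$K\,2^{D+2\sigma}D^{O(1)}=O(K2^{(1+\varepsilon)D}).$$

To score a sample, evaluate the tests in $Z_G$, follow the trie, and add the stored contributions. This costs $O(1+|Z_G|)$ per cluster. If $G$ contains a root, then $|Z_G|\le|G|$. Otherwise $|Z_G|\le|G|+D\le(1+4/\varepsilon)|G|$. The clusters partition fewer than $2K$ nodes, so scoring costs $O(K+n)$, including the initialization of the output. ∎

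### A.8 Proof of Theorem 6

Put $\eta=\delta/(8C)$, and take $c_0$ from OVH for this $\eta$. Consider an instance with $\mu$ vectors in each list and dimension $d\le c_0\log\mu$, where $\mu$ is large.

Set $b=\lceil\log\mu/(4C)\rceil$ and $k=\lceil\delta b/6\rceil$. After padding with zero coordinates, divide the coordinates into $k$ segments of the constant length $r=\lceil24Cc_0/\delta\rceil$. Divide the second list into $O(\mu/2^b)$ groups of exactly $2^b$ vectors, repeating vectors if necessary. We build one tree for each group $\mathcal G$.

**Features and samples.** All features take values in $\{-1,1\}$. There is a feature $\xi_{j,\alpha}$ for each $j\le k$ and $\alpha\in\{0,1\}^r$. There are further features $y_0,y_1,\dots,y_{2t}$, where $t$ is the least integer with $\binom{2t}t\ge2^{b+k}$. Thus $2t=b+k+O(\log b)$.

Each vector $a$ in the first list gives a sample $x(a)$. In this sample all $y_j$ equal $1$, and $\xi_{j,\alpha}=1$ exactly when the $j$th segment of $a$ is orthogonal to $\alpha$. In particular, $\xi_{j,0}=1$ for the zero vector.

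Let $\mathrm{cnt}(a)$ be the number of vectors in $\mathcal G$ that are orthogonal to $a$. Writing $a'_j$ for the $j$th segment of $a'$, we have
$$2^k\,\mathrm{cnt}(a)=\sum_{a'\in\mathcal G}\prod_{j=1}^k\big(\xi_{j,0}+\xi_{j,a'_j}\big)=\sum_{\nu=1}^{2^{b+k}}\chi_\nu(x(a)).\tag{9}$$
The last sum comes from expanding the products. Each monomial $\chi_\nu$ is a product of exactly $k$ distinct features, one for each segment.

**The tree.** Assign to each $\nu$ a different string in $\{-1,1\}^{2t}$ with exactly $t$ positive entries. The first $2t$ levels test $y_1,\dots,y_{2t}$.

Below the string assigned to $\nu$, a complete subtree tests $y_0$ and the $k$ features of $\chi_\nu$. Each of its leaves has as value the product of these $k+1$ outcomes. Below an unassigned string, a complete subtree tests $y_0,\xi_{1,0},\dots,\xi_{k,0}$ and has zero leaf values. All leaf covers are $1$, so all covering ratios are $1/2$.

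For large $\mu$, the tree has
$$K=2^{2t+k+1}=2^{b+2k+O(\log b)}\le2^{(1+\delta/2)b}$$
leaves. It has $1+2t+k2^r\le c\log K$ features, where $c=2^r$.

**The SHAP value of $y_0$.** No feature repeats on a path. An edge with outcome $\tau\in\{-1,1\}$ for feature $j$ has $q=(1+p\tau x_j)/2$ and $o-z=\tau x_j/2$. Sum the integrand of (3) over the leaves below the string assigned to $\nu$. The sum factors into three parts:

- the first $2t$ levels give $4^{-t}(1-p^2)^t$;
- the feature $y_0$ gives $\sum_\tau\tau\cdot\tau/2=1$;
- each feature $j$ of $\chi_\nu$ gives $\sum_\tau\tau(1+p\tau x_j)/2=p\,x_j$.

By (9),
$$\phi_{y_0}(x(a))=\theta\cdot\mathrm{cnt}(a),\qquad\theta=4^{-t}\int_0^1(2p)^k(1-p^2)^t\,dp.$$
Restricting the integral to $[1/2,3/4]$ gives $\theta\ge2^{-4t-2}\ge K^{-2}$. An approximation within $K^{-3}$ therefore decides whether $\mathrm{cnt}(a)=0$.

**Running time.** Suppose that the algorithm in the statement exists. Run it for each group with $M=\mu$. We have $K^C\le2^{2Cb}=O(\sqrt\mu)$ and $K^{1-\delta}\le2^{(1-\delta/2)b}$. Building a tree and the samples takes $\mu\log^{O(1)}\mu$ time. The total time is
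$$O\Big(\frac{\mu}{2^b}\Big(\mu\log^{O(1)}\mu+\mu\,2^{(1-\delta/2)b}\Big)\Big)=O(\mu^22^{-\delta b/2})=O(\mu^{2-\eta}),$$
which contradicts the choice of $c_0$. ∎
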